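\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ca}{\mathsf a}
\newcommand{\cc}{\mathsf c}
\newcommand{\cd}{\mathsf d}
\newcommand{\cm}{\mathsf m}
\newcommand{\ct}{\mathsf t}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Universal One-Sidedness in Optimal Stopping with Linear Costs Is Undecidable}
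\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}} For random walks, a concave increasing pay-off and a non-decreasing running cost are known to give an optimal stopping time of threshold type. We show that this sufficient condition cannot be improved to an exact one that an algorithm could check. We fix the pay-off $\min(1-e^{-x},1-e^{-6x})$ and let the cost $h$ range over positive, not necessarily monotone, rational splines of degree at most five that are constant near $\pm\infty$. It is undecidable whether the problem with cost $ch$ is one-sided for every random walk and every $c>0$, and the splines with this property cannot even be enumerated. The same holds for the class of L\'evy processes drifting to $+\infty$. In contrast to the theory without running costs, Bernoulli walks and Brownian motions do not suffice as test processes. The proof encodes Diophantine equations in linear inequalities for compound geometric distributions.

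{\small\textbf{Keywords:} Optimal Stopping; Running Costs; Threshold Times; Compound Geometric Distributions; Undecidability.}

{\small\textbf{Subject Classifications:} 60G40; 62L15; 60K05; 03D35.}

\section{INTRODUCTION}

Explicit solutions of stopping problems for processes with jumps usually rest on knowing that a threshold time is optimal. It is therefore natural to ask which data guarantee this for all random walks at once. For non-negative rewards without running costs the answer is known. Increasing, log-concave, right-continuous rewards lead to one-sided solutions, see \cite{CI,LY}. Conversely, monotonicity and log-concavity are necessary, and to see this it is enough to test Bernoulli walks on $\Z$ or Brownian motions with drift on $\R$, see \cite{HLY}.

For generalized linear costs, that is, state-dependent running costs, Christensen and Sohr \cite[Theorem 2.9]{CS} extended the parking problem of \cite{WLK}. Under a standard integrability assumption they showed that a concave increasing pay-off $\gamma$ and a non-negative non-decreasing cost $h$ give a one-sided solution for random walks. Their condition has room for improvement, since curvature of $\gamma$ can make up for a decrease of $h$. For example, for $\gamma(x)=1-e^{-ax}$ the exact condition is that $e^{ax}h(x)$ is non-decreasing (Remark \ref{expo}). One may thus hope for a general characterization like the one by log-concavity.

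We show that no effective characterization exists, already for the minimum of two such exponential pay-offs. From a polynomial $P$ with integer coefficients we compute a positive spline $h$ such that the problem with cost $ch$ is one-sided for all random walks and all $c>0$ if and only if $P$ has no zero in positive integers. By Matiyasevich's theorem \cite{Mat}, every sufficient condition that can be confirmed by a finite computation therefore misses some spline with this property. The statement concerns the class of all walks, not the problem for one given walk.

Section 2 treats discrete time. There the problem is reduced to a linear inequality for the all-time minimum of the walk. Section 3 gives the same result for L\'evy processes drifting to $+\infty$. The main work is in Section 4, where the inequality is constructed. Representing integers by their reciprocals, and singling them out as corners of a piecewise linear function, follows the proof by Hatami and Norine \cite{HN} that linear inequalities between graph densities are undecidable. The new step is to realize such a scheme with one test function of one compound geometric variable.

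\section{DISCRETE STOPPING PROBLEM}

Let $S$ be a real random walk with $S_0=0$. Under $\Pro_x$ put $Y_n:=x+S_n$ and $M_n:=\max_{i\le n}Y_i$. For $c>0$ we consider
\[
V(x):=\sup_\tau\E_x\Big(\gamma(Y_\tau)-c\sum_{i=1}^{\tau}h(Y_i)\Big),
\]
where $\tau$ runs through the finite stopping times of $S$. The following is assumed throughout.

\begin{assumption}\label{ass}
The function $\gamma:\R\to\R$ is concave and strictly increasing with $\gamma(\infty)=1$. The function $h$ is continuous with $0<\inf h\le\sup h<\infty$.
\end{assumption}

The integrability assumption of \cite{CS} then holds for every walk.

\begin{defn}
A threshold time is the first entrance time into a set $[b,\infty)$, $(b,\infty)$ or $\R$. The problem is one-sided if one threshold time is optimal for all starting points. The pair $(\gamma,h)$ is universally one-sided if this holds for every random walk and every $c>0$.
\end{defn}

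Let $\tau^+:=\inf\{n:S_n>0\}$. If $\E\tau^+<\infty$, put $H:=S_{\tau^+}$ and
\[
A(x):=\E\gamma(x+H)-\gamma(x),\qquad B(x):=\E\sum_{i=1}^{\tau^+}h(x+S_i),\qquad G:=A/B .
\]
The function $G$ is positive and continuous and vanishes at $+\infty$. Up to the additive constant $c$, it is the function $\tilde f$ of \cite[Remark 2.4]{CS} with weight $h$. The next lemma is of a known type: sufficiency is the maximum representation argument of \cite{CST,CS}, and equivalences of this kind are familiar for bandit indices, see \cite{NM}.

\begin{lemma}\label{index}
If $\E\tau^+=\infty$, immediate stopping is always optimal. If $\E\tau^+<\infty$, the problem is one-sided for every $c>0$ if and only if $G$ is non-increasing.
\end{lemma}

\begin{proof}
Call the expected reward of $\tau$ minus $\gamma(x)$ its gain. If some $\tau$ has positive gain, then $\E\tau<\infty$, and concavity gives $\E S_\tau\in(0,\infty]$. Applying $\tau$ repeatedly to the increments yields an embedded walk with positive mean. Its first ladder epoch is integrable, so $\E\tau^+<\infty$ by Wald's identity.

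Now let $\E\tau^+<\infty$, and let $0=H_0<H_1<\dots$ be the successive records of $S$. Summation over the ladder cycles gives
\[
1-\gamma(x)=\sum_{n\ge0}\E A(x+H_n)=\E_x\sum_{i\ge1}G(M_{i-1})h(Y_i).
\]
Suppose that $G$ is non-increasing. We apply this identity at $Y_\tau$ and use $\max_{\tau\le j<i}Y_j\le M_{i-1}$. It follows that the gain of $\tau$ is at most
\[
\E_x\sum_{i=1}^\tau\big(G(M_{i-1})-c\big)h(Y_i),
\]
with equality if $Y_\tau=M_\tau$. The entrance time into $\{G\le c\}$ satisfies $Y_\tau=M_\tau$ and collects exactly the positive summands. Hence it is optimal.

Conversely, let $G(x)<G(x')$ for some $x<x'$. Let $b>x$ maximize $G$ on $[x,\infty)$, and choose $b'$ with $G\le G(b)/2$ on $[b',\infty)$. Take $c\in(G(b)/2,G(b))$. Then $\tau^+$ has positive gain at $b$, so an optimal half-line $\mathcal J$ contains neither $b$ nor $x$. The gain of its entrance time at $x$ is
\begin{multline*}
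\sum_{n\ge0}\E\big((A-cB)(x+H_n);\,x+H_n\notin\mathcal J\big)\\
\le (G(x)-c)B(x)+(G(b)-c)\,\sup B\,\sum_{n\ge0}\Pro(x+H_n\le b').
\end{multline*}
This is negative for $c$ close to $G(b)$, which contradicts optimality.
\end{proof}

\begin{remark}\label{expo}
Let $\gamma(x)=1-e^{-ax}$ with $a>0$. Then $G(x)=A(0)/(e^{ax}B(x))$, so $(\gamma,h)$ is universally one-sided if $e^{ax}h(x)$ is non-decreasing. Deterministic walks show that this is also necessary. For rational $a$ and rational splines $h$ the condition is decidable.
\end{remark}

\subsection{Construction of the Cost Function}

For a finite measure $\lambda$ on $(0,\infty)$, let $\CG(\lambda)$ be the law of $\xi_T$, where $\xi$ is the compound Poisson process with L\'evy measure $\lambda$ and $T$ is an independent standard exponential variable. These are the compound geometric laws $(1-|F|)\sum_{n\ge0}F^{*n}$, with $F=\lambda/(1+|\lambda|)$ and $|\cdot|$ the total mass.

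From now on $P$ is a polynomial with integer coefficients in $r\ge1$ variables, and a \emph{zero} of $P$ means a zero in positive integers. The following proposition is proved in Section 4.

\begin{proposition}\label{key}
From $P$ one can compute a positive integer $R$ and a continuous function $\kappa:\R\to[-4,4]$ with the following properties. Between consecutive integers $\kappa$ is a rational polynomial of degree at most two. It is non-increasing on $(-\infty,0]$, equals $3$ on $(-\infty,-R]$ and equals $1$ on $[R,\infty)$. Moreover:
\begin{enumerate}[(a)]
\item Let $x\le0$ and $D\sim\CG(\lambda)$. If $P$ has no zero, or if $\lambda$ is carried by at most $r$ points, then $\E\kappa(x+D)\ge0$.
\item If $P$ has a zero, there are $c_0>0$ and measures $\lambda_p$, each carried by at most $2r+6$ points, such that $D_p\sim\CG(\lambda_p)$ satisfies
\[
\E\kappa(D_p)=-c_0p+O(p^2),\qquad \E\dist(D_p,\Z)^2=O(p^2)\qquad(p\downarrow0).
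\]
\end{enumerate}
\end{proposition}

Put $\varepsilon:=1/(100R)$ and $k(x):=\kappa(-x/\varepsilon)$. Let $\mathcal H$ be the set of $C^1$ functions $h:\R\to[0.9,3]$ that equal $1$ on $(-\infty,-1]$, equal $3$ on $[3,\infty)$, and consist of finitely many polynomial pieces of degree at most five with rational knots and coefficients.

\begin{lemma}\label{spline}
From $P$ one can compute $h=h_P\in\mathcal H$ such that $h+h'\ge k$ and $6h+h'\ge0$ on $\R$, and
\[
h(x)+h'(x)\le k(x)+\dist(x,\varepsilon\Z)^2\qquad\text{for }x\le0 .
\]
\end{lemma}

\begin{proof}
Let $x_0:=1/100$, and put $h:=1=k$ on $(-\infty,-x_0]$. Divide $[-x_0,x_0]$ into cells of length $l=\varepsilon/n$ and proceed from left to right. On the cell $[a,a+l]$, with $t=x-a$, put
\[
q(x):=k(x)+t^2(l-t)^2(1+\vartheta t),\qquad h:=\sum_{j=0}^5(-1)^jq^{(j)} .
\]
Then $h+h'=q$ and
\[
h(a+)=(k-k'+k'')(a+)+2l^2+12l+24-\vartheta\,(6l^2+48l+120).
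\]
Given a rational value $h(a)\in[0.9,1.1]$, continuity at $a$ determines a rational $\vartheta$, and $|\vartheta|$ has a computable bound independent of $n$ and of the cell. Choose $n$ so that this bound is at most $1/l$. Then $0\le q-k\le\dist(\cdot,\varepsilon\Z)^2\le1$. Since $(h-1)'+(h-1)=q-1\in[-5,5]$, we get $|h(x)-1|\le5(x+x_0)\le0.1$, and the induction continues. On $[-x_0,x_0]$ we have $6h+h'=5h+q\ge4.5-4>0$.

For $x\ge x_0$ put $h(x):=3-(3-h(x_0))v^2$ with $v:=(1-(x-x_0)/2)^+$. There $h'\ge0$ and $h+h'-k=(3-h(x_0))(v-v^2)\ge0$. Finally, $h$ and $h+h'$ are continuous on $\R$, so $h\in C^1$.
\end{proof}

\subsection{Random Walks}

We fix the pay-off
\[
\gamma_0(x):=\min\big(1-e^{-x},\,1-e^{-6x}\big).
\]

\begin{thm}\label{main}
Consider the pair $(\gamma_0,h_P)$.
\begin{enumerate}[(i)]
\item If $P$ has no zero, the pair is universally one-sided.
\item If $P$ has a zero, the problem fails to be one-sided for some $c>0$ and some random walk with positive mean and at most $2r+8$ step values.
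\item In both cases the problem is one-sided for every $c>0$, every $s>0$ and every walk with steps in $\{js:j\in\Z,\ j\ge-r\}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{index} we only need to consider walks with $\E\tau^+<\infty$. For these, $I:=\min_nS_n$ is finite. The variable $-I$ is compound geometric, with $F$ the defective law of the modulus of the first strict descending ladder height. The duality lemma \cite[Chapter XII]{Feller} gives $\E\sum_{i=0}^{\tau^+-1}\psi(S_i)=\E\tau^+\,\E\psi(I)$ for bounded measurable $\psi$. Hence
\begin{equation}\label{dual}
\E\sum_{i=1}^{\tau^+}\psi(x+S_i)=\E\tau^+\,\E\psi(x+I)+\E\psi(x+H)-\psi(x).
\end{equation}

(i) and (iii). On $(-\infty,0]$ the function $e^{6x}A(x)=1-\E\max(e^{5x-H},e^{-6H})$ is non-increasing, while $e^{6x}B(x)$ is non-decreasing because $6h+h'\ge0$. So $G$ is non-increasing there. For $x\ge0$ we have
\begin{equation}\label{right}
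G(x)=\frac{A(0)}{e^xB(x)},\qquad \big(e^xB(x)\big)'=e^x\,\E\sum_{i=1}^{\tau^+}(h+h')(x+S_i).
\end{equation}
We use $h+h'\ge k$ and then \eqref{dual} with $\psi=k$. Proposition \ref{key}(a) gives $\E k(x+I)\ge0$; note that in (iii) the measure $F$ is carried by $\{s,\dots,rs\}$. Further, $k(x+H)\ge k(x)$, since $k$ is non-decreasing on $[0,\infty)$. So the derivative in \eqref{right} is non-negative, and Lemma \ref{index} applies.

(ii) By Proposition \ref{key}(b) and Lemma \ref{spline}, the variable $D:=\varepsilon D_p$ satisfies $\E(h+h')(-D)<0$ for some small $p$. Write $D\sim\CG(\lambda)$, and let $\check\lambda$ be the reflection of $\lambda$. For $u>\int y\,\lambda(dy)$ and small $\theta>0$ consider the step law
\[
\theta(\check\lambda+\delta_u)+\big(1-\theta(|\lambda|+1)\big)\delta_0 .
\]
It has positive mean, and the law of its minimum $I_u$ does not depend on $\theta$. The minimum before the first upward step is distributed as $-D$. The walk later falls below this value with probability $\Pro(I_u<-u)$. As $I_u$ is stochastically increasing in $u$, this probability tends to $0$ as $u\to\infty$. So we can fix $u$ with
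\begin{equation}\label{neg}
\E(h+h')(I_u)<0 .
\end{equation}
Since $\E\tau^+\ge1/\theta$ and $h+h'$ is bounded, \eqref{dual} shows that the derivative in \eqref{right} is negative at $x=0$ for small $\theta$. Then $G$ is not non-increasing, and Lemma \ref{index} gives the claim.
\end{proof}

\begin{corollary}\label{cor}
The set of $h\in\mathcal H$ for which $(\gamma_0,h)$ is universally one-sided is not recursively enumerable, and in particular not decidable.
\end{corollary}

\begin{proof}
The polynomials with a zero form a recursively enumerable set, which is undecidable by \cite{Mat}. So its complement is not recursively enumerable. Now apply (i) and (ii).
\end{proof}

\begin{remark}\label{test}
Take $P=n_1-1$, viewed as a polynomial in $r$ variables. By (ii) and (iii), the cost $h_P$ gives a one-sided solution for all lattice walks, of any span, that step down by at most $r$ lattice units, but not for all walks. Thus the Bernoulli test of \cite{HLY} does not carry over to running costs, and no fixed enlargement of the downward range repairs it.
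\end{remark}

\section{CONTINUOUS PROBLEM}

\subsection{Notation and Prerequisites}

Let $X$ be a L\'evy process drifting to $+\infty$, started in $x$ under $\Pro_x$, and write $\Pro=\Pro_0$. We maximize
\[
\E_x\Big(\gamma(X_\tau)-c\int_0^\tau h(X_t)\,dt\Big)
\]
over finite stopping times, and define one-sidedness as before. Here $c$ can be absorbed in a linear time change.

Let $M_t:=\sup_{s\le t}X_s$, $I:=\inf_tX_t$ and $U(dy):=\int_0^\infty\Pro(M_t\in dy)\,dt$. We use three consequences of the Wiener--Hopf factorization \cite[Chapter 6]{Kyp}, obtained by letting the killing rate tend to zero.
\begin{enumerate}[(W1)]
\item $\int_0^\infty\Pro(M_t\in dy,\,X_t-M_t\in dz)\,dt=U(dy)\,\Pro(I\in dz)$.
\item $U$ is the potential measure of the suitably normalized ascending ladder height subordinator. If this has drift $d$ and L\'evy measure $\Lambda$, then $U*\big(d\,\delta_0+\Lambda(y,\infty)\,dy\big)$ is Lebesgue measure on $[0,\infty)$.
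\item Under $\Pro$, the variable $-I$ has the law of a subordinator at an independent exponential time. If $X$ has no negative jumps, $-I$ is exponential or zero.
\end{enumerate}

\subsection{L\'evy Processes}

\begin{thm}\label{levy}
The problem for $(\gamma_0,h_P)$ is one-sided for all $c>0$ and all L\'evy processes drifting to $+\infty$ if and only if $P$ has no zero. If $P$ has a zero, a compound Poisson process gives a counterexample. For every $P$, the problem is one-sided for all $c>0$ and all L\'evy processes that drift to $+\infty$ and have no negative jumps.
\end{thm}

\begin{proof}
Put
\[
A(x):=d\,\gamma_0'(x+)+\int\big(\gamma_0(x+y)-\gamma_0(x)\big)\Lambda(dy),\qquad B(x):=\E h(x+I),
\]
and $G:=A/B$. By (W2) and (W1),
\[
1-\gamma_0(x)=\int A(x+y)\,U(dy)=\E_x\int_0^\infty G(M_t)h(X_t)\,dt .
\]
Assume that $P$ has no zero or that $X$ has no negative jumps. By (W3), the law of $-I$ is a weak limit of laws $\CG(\lambda)$, and in the second case one-point measures $\lambda$ suffice. As $k$ is bounded and continuous, Proposition \ref{key}(a) gives $\E k(x+I)\ge0$ for $x\ge0$. So $e^xB(x)$ is non-decreasing on $[0,\infty)$, where $e^xA(x)$ is constant. On $(-\infty,0]$, as in discrete time, $e^{6x}A(x)$ is non-increasing and $e^{6x}B(x)$ is non-decreasing. Hence $G$ is non-increasing. It is also right-continuous and vanishes at $+\infty$.

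The strong Markov property now bounds the gain of $\tau$ by
\[
\E_x\int_0^\tau\big(G(M_t)-c\big)h(X_t)\,dt,
\]
with equality if $X_\tau=M_\tau$. The entrance time $\tau^*$ into the closed set $\{G\le c\}$ satisfies $X_{\tau^*}=M_{\tau^*}$. By quasi-left-continuity it is a.s.\ also the entrance time of $M$ into this set. So $\tau^*$ is optimal.

If $P$ has a zero, let $X$ be compound Poisson with the L\'evy measure $\check\lambda+\delta_u$ from \eqref{neg}. Its ladder epochs are discrete. The last part of the proof of Lemma \ref{index} therefore applies unchanged, with
\[
A(x)=\E\gamma_0(x+X_{\tau^+})-\gamma_0(x),\qquad B(x)=\E\int_0^{\tau^+}h(x+X_t)\,dt=\E\tau^+\,\E h(x+I_u).
\]
By \eqref{neg}, $A/B$ has a positive right derivative at $0$. So the problem is not one-sided for some $c$.
\end{proof}

Consequently Corollary \ref{cor} also holds for the class of L\'evy processes drifting to $+\infty$. The cost in Remark \ref{test} shows that testing the Brownian motions in this class is not enough.

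\section{CONNECTION TO DIOPHANTINE EQUATIONS}

This section proves Proposition \ref{key}. The function $\kappa$ will penalize all large jumps of $D$ except those near finitely many widely spaced points, which we call colours. The position of $D$ then reveals which colours occurred, so $\kappa$ can apply a different test function to each combination of colours. In this way polynomials in the jump intensities become available. Further penalties force the small jumps to have a common size $p$, and the multiples of $p$ supply the integers.

Put $K:=4r+8$ and $y^-:=\max(-y,0)$. The letters $C,C_1,C_2,\dots$ denote positive rational constants that can be computed from $P$ without knowing whether $P$ has a zero. The value of $C$ may change from line to line.

For $N\sim\CG(\lambda)$, $a\in\R$ and $s\ge0$, the strong Markov property at the entrance time of $\xi$ into $[a,\infty)$ gives
\begin{equation}\label{sub1}
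\Pro(a\le N\le a+s)\le\Pro(N\ge a)\,\Pro(N\le s).
\end{equation}
If $a\ge0$ and $\lambda$ is carried by $(0,\ell]$, it also gives
\begin{equation}\label{sub2}
\Pro(N\ge a)\,\Pro(N\le s)\le\Pro(a\le N\le a+\ell+s).
\end{equation}
We identify measures on $\{0,1,\dots\}$ with their generating functions in $z$, and write $\nu_\theta:=1/(1+\theta(1-z))$ for the geometric law $\CG(\theta\delta_1)$.

\subsection{An Arithmetic Inequality}

For $n\in\Z$ and $v\in\R$ put $\phi(n,v):=2^{-n^+}(n^+v-1)^2$, and extend $\phi(\cdot,v)$ to $\R$ by linear interpolation. Let $g\ge1$ bound the degree of $P$. For $m\in\R^r$ define the polynomials
\[
\pi(m):=(m_1\cdots m_r)^g,\qquad \tilde P(m):=\pi(m)P(1/m_1,\dots,1/m_r).
\]
Let $C_1\ge1$ bound the sum of their Lipschitz constants on $[0,K]^r$ in the maximum norm. With $\varepsilon_1:=\min(K^{-2gr},2^{-r-1}C_1^{-2})$, put
\[
\Psi(t,m):=\tilde P(m)^2+\sum_{i=1}^r\phi(t_i,m_i)-\varepsilon_1\pi(m)^2\,\phi(t_1+\dots+t_r,0).
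\]
For a vector $n$ we write $1/n:=(1/n_1,\dots,1/n_r)$.

\begin{lemma}\label{arith}
If $n$ is a zero of $P$, then $\Psi(n,1/n)<0$. If $P$ has no zero, then $\Psi\ge0$ on $\R^r\times[0,K]^r$.
\end{lemma}

\begin{proof}
In the first case only the last term of $\Psi$ is non-zero. For the second, choose $n_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ with $\phi(n_i,m_i)\le\phi(t_i,m_i)$. If some $n_i\le0$, then $\Psi\ge1-\varepsilon_1K^{2gr}\ge0$. Otherwise put $u:=\max_i|n_im_i-1|$. Since $\phi(\sum t_i,0)\le2^{r-\sum n_i}$, we have
\[
2^{\sum n_i}\,\Psi(t,m)\ge\tilde P(m)^2+u^2-2^r\varepsilon_1\pi(m)^2 .
\]
Now $|P(n)|\ge1$ gives $\pi(1/n)\le|\tilde P(1/n)|$. As $|m_i-1/n_i|\le u$, it follows that $\pi(m)\le|\tilde P(m)|+C_1u$. Hence $\pi(m)^2\le2C_1^2(\tilde P(m)^2+u^2)$, and $\Psi\ge0$.
\end{proof}

The function $\phi(\cdot,v)$ equals $1$ on $(-\infty,0]$. The jump of its slope at an integer $n\ge1$ is $2^{-n}$ times a polynomial in $(n,v)$ of degree at most two in $n$. The measure $\nu_1^j$ has the masses $\binom{n+j-1}{j-1}2^{-n-j}$ for $j\ge1$, and $\nu_1^0=\delta_0$. So one can compute rational polynomials $f_0,\dots,f_3$ with
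\begin{equation}\label{rep}
\phi(t,v)=1+\sum_{j=0}^3f_j(v)\int(y-t)^-\,\nu_1^j(dy)\qquad(t\in\R).
\end{equation}

\subsection{Local Functionals}

The \emph{colours} are commuting symbols $\ca_0,\ca_1,\ca_2,\cd,\ct_1,\dots,\ct_r,\cm_1,\dots,\cm_r$. The $r+4$ colours other than the $\cm_i$ are called \emph{fixed}.

\begin{defn}
A configuration consists of a number $x\le0$, a compound geometric variable $N$ with $\E N^2<\infty$, and, for each colour $\cc$, a weight $w_\cc\in[0,K]$ and a bounded random variable $Z_\cc$. We write $m_i:=w_{\cm_i}$. The configuration is
\begin{itemize}
\item normalized if all fixed colours have weight $1$;
\item exact with span $p\in\R$ if in addition $x=0$, $Z_{\ca_j}=jp$, $Z_\cd=-p/2$ and $Z_{\cm_i}=0$;
\item ideal with parameters $(p,t,m)$ if in addition $p>0$, $N\sim\CG(\delta_p)$ and $Z_{\ct_i}=-pt_i$.
\end{itemize}
\end{defn}

For a monomial $\alpha=\cc_1\cdots\cc_j$ of degree $|\alpha|=j\ge0$, let $w^\alpha:=w_{\cc_1}\cdots w_{\cc_j}$, and let $Z_\alpha$ be a sum of independent copies of $Z_{\cc_1},\dots,Z_{\cc_j}$. Let $N^{(j)}$ denote a sum of $j$ independent copies of $N$, independent of $Z_\alpha$. Define
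\[
\la\psi,\alpha\ra:=w^\alpha\,\E\psi\big(x+N^{(|\alpha|+1)}+Z_\alpha\big),
\]
and extend this linearly to polynomials in the colours. A \emph{local functional} is a rational linear combination of such expressions with $\psi(y)\in\{1,y,y^-,y^2\}$. It is of \emph{first order} if only $y$ and $y^-$ occur.

Both $y$ and $y^-$ are $1$-Lipschitz. So the values of a given first order functional at two coupled configurations with the same weights differ by at most
\begin{equation}\label{lip}
C\Big(|x-x'|+\E|N-N'|+\sum_\cc w_\cc\,\E|Z_\cc-Z'_\cc|\Big).
\end{equation}

Next we define a distance $\Delta=\Delta(p,N)$ of $N\sim\CG(\lambda)$ from the ideal law. Note that $\E N=\int y\,\lambda(dy)$. If $\E N\ge2p$, put $\Delta:=|p|+\E N$. Otherwise $p>0$, and we put
\[
\theta:=\lambda[p/2,\infty)\le4,\qquad s:=\int_{(0,p/2)}y\,\lambda(dy),\qquad b:=\int_{[p/2,\infty)}|y-p|\,\lambda(dy),
\]
and $\Delta:=s+b+p(\theta-1)^2$. In both cases there are $p'\ge0$, $\theta\in[0,4]$ and a variable $N'$, which is $p'$ times a variable with law $\nu_\theta$, such that
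\begin{equation}\label{couple}
|p-p'|+\E|N-N'|+p'(\theta-1)^2\le\Delta .
\end{equation}
In the first case take $p'=0$ and $\theta=1$. In the second take $p'=p$, delete the jumps smaller than $p/2$, and replace the others by $p$.

The following three lemmas provide a functional that evaluates $\Psi$, a penalty for the law of $N$, and a penalty for the variables $Z_\cc$.

\begin{lemma}\label{pi1}
One can compute a first order functional $\Pi_1$ that equals $p\Psi(t,m)$ on ideal configurations. If $P$ has no zero, then $\Pi_1\ge-C\Delta$ on exact configurations.
\end{lemma}

\begin{proof}
By \eqref{rep} and $\int y\,\nu_1(dy)=1$, the function $\Psi$ is a rational linear combination of terms
\[
m^\beta\int\psi\Big(y-\sum_{i\in\mathcal I}t_i\Big)\nu_1^j(dy),
\]
where $\psi\in\{y,y^-\}$, $\beta$ is a multi-index and $\mathcal I\subseteq\{1,\dots,r\}$. Put $l:=1+|\beta|+|\mathcal I|$ and $n:=2l+j$. We obtain $\Pi_1$ by replacing each such term with $\la\psi,Q\ra$, where
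\[
Q:=\cm^\beta\Big(\prod_{i\in\mathcal I}\ct_i\Big)(4\ca_0-4\ca_1+\ca_2)^l\,\ca_0^j\,\big(n+1-n(2\ca_0-\ca_1)\big).
\]

Consider first an exact configuration with $p>0$ and $N/p\sim\nu_\theta$, $\theta\in[0,4]$. Put $t_i:=-Z_{\ct_i}/p$, taken independent, and
\[
\rho:=(2-z)\nu_\theta=1+(1-\theta)(1-z)\nu_\theta .
\]
As $\psi$ is positively homogeneous, $\la\psi,Q\ra=p\,m^\beta\,\E\int\psi(y-\sum_{i\in\mathcal I}t_i)\,\mu(dy)$ with
\[
\mu=\nu_\theta^l\,\big((2-z)^2\nu_\theta\big)^l\,\nu_\theta^j\,(n+1-n\rho)=\nu_1^j\,\rho^n(n+1-n\rho).
\]
The polynomial $\rho^n(n+1-n\rho)-1$ is divisible by $(\rho-1)^2$. Hence $\mu-\nu_1^j$ is $(\theta-1)^2$ times a signed measure of total mass zero whose first absolute moment is at most $C$. The integral of any $1$-Lipschitz function against $\mu-\nu_1^j$ is therefore at most $C(\theta-1)^2$ in modulus. Thus
\[
|\Pi_1-p\,\E\Psi(t,m)|\le Cp(\theta-1)^2 .
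\]
For $\theta=1$ this gives the first claim. If $P$ has no zero, Lemma \ref{arith} gives $\Pi_1\ge-Cp(\theta-1)^2$, and by \eqref{lip} this extends to $p=0$, $N=0$. For a general exact configuration, replace $(p,N)$ by $(p',N')$ and use \eqref{lip} and \eqref{couple}.
\end{proof}

\begin{lemma}\label{pi2}
One can compute a first order functional $\Pi_2$ that vanishes on ideal configurations and satisfies $\Pi_2\ge\Delta$ on exact configurations.
\end{lemma}

\begin{proof}
Let $f(y):=\min(y,p-y)^+$. On exact configurations,
\begin{align*}
\Xi_0&:=\la y,3+5\ca_0-5\ca_1\ra+16\la y^-,\cd^2\ra=3\E N-5p+16\,\E(p-N^{(3)})^+,\\
\Xi_1&:=\la y^-,\cd^2-2\ca_0\cd\ra=\E f(N^{(3)})\ge0 .
\end{align*}
Both vanish on ideal configurations, where $\E N=p$ and $\E(p-N^{(3)})^+=p/8$. If $\E N\ge2p$, then $\Xi_0\ge3\E N-5p\ge\Delta/3$.

Now let $\E N<2p$, and put $v:=\int_{[p/2,\infty)}f\,d\lambda$. Write $N^{(3)}=\xi_\Gamma$, with $\Gamma$ an independent sum of three standard exponential variables. We have $f(y)\ge y/3$ on $[0,3p/4]$. Mecke's formula for the jumps of $\xi$ and Markov's inequality give
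\[
\E\big(\xi_t;\,\xi_t\le\tfrac{3p}4\big)=t\int y\,\Pro\big(y+\xi_t\le\tfrac{3p}4\big)\lambda(dy)\ge ts\,\Pro\big(\xi_t\le\tfrac p4\big)\ge ts(1-8t)^+ .
\]
Integrating over the law of $\Gamma$, we get $s\le C\Xi_1$. Deleting the jumps smaller than $p/2$ changes $N^{(3)}$ by $3s$ in mean. The events that exactly one, respectively none, of the other jumps occurs therefore give
\[
\Xi_1\ge3(1+\theta)^{-4}v-3s,\qquad \E(p-N^{(3)})^+\ge p(1+\theta)^{-3}-3s .
\]
So $s+v\le C\Xi_1$. For $y\ge p/2$ we have $y=p+|y-p|-2f(y)$, whence $\E N\ge p\theta+b-2v$. Altogether
\[
\Xi_0\ge p\big(3\theta+16(1+\theta)^{-3}-5\big)+3b-6v-48s .
\]
The bracket has a double zero at $\theta=1$ and second derivative at least $192/5^5$ on $[0,4]$, so it is at least $(\theta-1)^2/40$. Hence $\Pi_2:=40\,\Xi_0+C\Xi_1$ works for a large enough $C$.
\end{proof}

For a normalized configuration put $p:=-2\E Z_\cd$, $\Delta:=\Delta(p,N)$ and
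\[
\err:=|x|+\sum_{j=0}^2\E|Z_{\ca_j}-jp|+\E|Z_\cd+p/2|+\sum_{i=1}^rm_i\E|Z_{\cm_i}| .
\]

\begin{lemma}\label{pi3}
For each rational $\eta>0$ one can compute a first order functional $\Pi_3$ that vanishes on exact configurations and satisfies $\Pi_3\ge\err-\eta\Delta$ on normalized configurations.
\end{lemma}

\begin{proof}
Put $\eta':=\eta/(18+14rK)$, $n:=\lceil120/\eta'\rceil$ and $C_\eta:=2(10n)^6$. By \eqref{couple} and Markov's inequality,
\[
\Pro(N\le10\Delta)\ge\Pro(N'=0)-\tfrac1{10}\ge\tfrac1{10}.
\]
Cutting $[0,10\Delta]$ into $n$ equal pieces and using \eqref{sub1}, we get $\Pro(N\le\eta'\Delta/12)\ge1/(10n)$. So $\Pro(N^{(j)}\le\eta'\Delta/2)\ge2/C_\eta$ for $j\le6$. As $x\le0$, this implies
\begin{equation}\label{small}
y^-\le C_\eta\,\E\big(x+N^{(j)}+y\big)^-+\eta'\Delta\qquad(y\in\R,\ j\le6).
\end{equation}
For $j=0,1,2$ let $\alpha_j:=\ca_j\cd^{2j}$. Define
\begin{align*}
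\Theta_j&:=\la y,\alpha_j-(2j+2)\ra+2C_\eta\la y^-,\alpha_j\ra,\\
\Theta_i'&:=\la y,\cm_i(3-2\ca_0)\ra+2C_\eta\la y^-,\cm_i\ra .
\end{align*}
The first terms equal $\E Z_{\alpha_j}+(2j+1)|x|$ and $m_i(\E Z_{\cm_i}+x-2\E Z_{\ca_0})$, respectively. Since $N\ge0$, these functionals vanish on exact configurations. By \eqref{small} and $|y|=y+2y^-$,
\begin{align*}
\Theta_j&\ge|x|+\E|Z_{\alpha_j}|-2\eta'\Delta,\\
\Theta_i'&\ge m_i\E|Z_{\cm_i}|-2K\big(|x|+\E|Z_{\alpha_0}|\big)-2K\eta'\Delta .
\end{align*}
Conditioning on one summand and applying Jensen's inequality, we find
\[
\E|Z_{\ca_j}-jp|\le\E|Z_{\alpha_j}|,\qquad \E|Z_\cd+p/2|\le\E|Z_{\alpha_1}-\E Z_{\alpha_1}|\le2\E|Z_{\alpha_1}| .
\]
So $\Pi_3:=(3+2rK)\sum_j\Theta_j+\sum_i\Theta_i'$ has the required properties.
\end{proof}

\begin{lemma}\label{Phi}
One can compute a local functional $\Phi$ with the following properties.
\begin{enumerate}[(a)]
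\item $\Phi\ge0$ on every configuration in which some fixed colour has weight $0$. If $P$ has no zero, then $\Phi\ge0$ on all configurations.
\item On ideal configurations with $t,m$ fixed, $\Phi=p\Psi(t,m)+O(p^2)$ as $p\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas \ref{pi1} and \ref{pi2} we can compute $C_2$ such that, if $P$ has no zero, $\Pi_1+C_2\Pi_2\ge\Delta$ on exact configurations. By \eqref{lip} we then have $\Pi_1+C_2\Pi_2\ge\Delta-C_3\,\err$ on normalized ones. Take $\eta=1/C_3$ in Lemma \ref{pi3} and put
\[
\Phi_1:=\Pi_1+C_2\Pi_2+C_3\Pi_3 .
\]
This functional equals $p\Psi(t,m)$ on ideal configurations. If $P$ has no zero, it is non-negative on normalized ones.

For an arbitrary configuration let $u$ be the maximum of $|w_\cc-1|$ over the fixed colours, and let $\Omega:=\la y^2,1+\sum_\cc\cc\ra$, the sum running over all colours. Then $\E|x+N|\le\sqrt\Omega$ and
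\[
w_\cc\E|N+Z_\cc|\le w_\cc\E|x+N^{(2)}+Z_\cc|+w_\cc\E|x+N|\le2K\sqrt\Omega .
\]
So every term of $\Phi_1$ is at most $C\sqrt\Omega$ in modulus. If $u>1/2$, this gives
\begin{equation}\label{mass}
\Phi_1\ge-C_4u\sqrt\Omega .
\end{equation}
If $u\le1/2$, resetting the fixed weights to $1$ multiplies each term by a factor within $Cu$ of $1$. So, with $C_4$ large enough, \eqref{mass} also holds in this case, provided that $P$ has no zero. Now put
\[
\Phi:=\Phi_1+\sum_{\cc\text{ fixed}}\la1,(\cc-1)^2\ra+C_4^2\,\Omega .
\]
Since $\la1,(\cc-1)^2\ra=(w_\cc-1)^2$, we have $\Phi\ge0$ whenever \eqref{mass} holds. This proves (a). For (b), note that $\Omega=O(p^2)$ on these ideal configurations.
\end{proof}

\subsection{Proof of Proposition \ref{key}}

\emph{Step 1: Definition of $\kappa$.} We add a colour $\mathsf o$ that does not occur in $\Phi$, and number the colours $1,\dots,2r+5$. Write $\Phi=\sum_{|\alpha|\le J}\la\psi_\alpha,\alpha\ra$, where $J\ge1$ and each $\psi_\alpha$ is a rational combination of $1,y,y^-,y^2$. Put
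\begin{gather*}
R_0:=12J+10,\qquad \ell:=(2R_0+3)(J+1)^{2r+5}+2,\qquad L:=20(J+1)\ell,\\
L_i:=L+(2R_0+3)(J+1)^i,\qquad R:=(J+1)(L-8)-6 .
\end{gather*}
For a monomial $\alpha$ let $L_\alpha$ be the sum of the $L_i$ over its factors. If $|\alpha|\le J$ and $\alpha'\ne\alpha$, then $|L_\alpha-L_{\alpha'}|\ge2R_0+3$. For equal degrees this follows from the uniqueness of expansions in base $J+1$. For different degrees the distance is at least $L-J\ell$.

Let $n_\alpha$ be the number of sequences of colours with product $\alpha$. We define three continuous functions, each by linear interpolation on the unit intervals not mentioned.
\begin{itemize}
\item $\kappa_1(L_\alpha+y):=K^{|\alpha|}\psi_\alpha(y)/n_\alpha$ for $|\alpha|\le J$ and $|y|\le R_0$, and $\kappa_1:=0$ at distance at least $R_0+1$ from all these $L_\alpha$. The support of $\kappa_1$ lies in $(-R,R)$.
\item $\chi:=1$ within distance $1$ of some $L_i$, and $\chi:=0$ at distance at least $2$ from all $L_i$. The support of $\chi$ lies in $[L+1,L+\ell]$.
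\item $\omega:=1$ on $(-\infty,-2]\cup[2,L]$, and $\omega:=0$ on $[-1,1]\cup[L+1,\infty)$.
\end{itemize}
Put $\kappa_0:=1-4\chi+\omega$ and
\[
\kappa(y):=\kappa_0(y)+\varepsilon_2\kappa_1(y)+\min(y^-/R,1).
\]
The rational number $\varepsilon_2>0$ is taken so small that $\varepsilon_2\kappa_1$ is bounded by $1$ and has Lipschitz constant at most $1/R$. Then $\kappa$ has the shape required in the proposition. Step 3 imposes one more computable upper bound on $\varepsilon_2$.

\medskip\noindent
\emph{Step 2: The contribution of $\kappa_0$.} Let $x\le0$ and $D\sim\CG(\lambda)$. Call a jump large if it exceeds $\ell$. Put $\lambda_\infty:=\lambda(\ell,\infty)$ and $\sigma:=\lambda_\infty/(1+\lambda_\infty)$. Let $N_0,N_1,\dots$ be copies of $N\sim\CG\big(\lambda|_{(0,\ell]}/(1+\lambda_\infty)\big)$, and let $\zeta_1,\zeta_2,\dots$ have the law of a large jump, all independent. If $\sigma=0$, take $\zeta_j=2\ell$. Put
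\[
W_0:=x+N_0,\qquad W_j:=W_{j-1}+\zeta_j+N_j .
\]
Splitting the path of $\xi$ at its large jumps gives
\[
\E\psi(x+D)=(1-\sigma)\,\Sigma(\psi),\qquad \Sigma(\psi):=\sum_{j\ge0}\sigma^j\,\E\psi(W_j).
\]
Let $\chi_j:=\E\chi(W_j)$. The sequence $W$ visits $[L,L+\ell]$ at most once, so
\[
\Sigma(\chi)\le\chi_0+\sigma\chi_1+\sigma^2(1-\chi_1).
\]
By \eqref{sub1} and \eqref{sub2}, $\chi_0\le\Pro(a\le W_0\le a+2\ell)$ for each $a\in[0,L]$. Eight disjoint intervals of this form fit into $[2,L]$, so $8\chi_0\le\E\omega(W_0)$. Therefore
\begin{align*}
\Sigma(\kappa_0)&\ge\frac{(1-2\sigma)^2}{1-\sigma}+4\sigma(1-\sigma)(1-\chi_1)+\tfrac12\E\omega(W_0)\\
&\ge1-\chi_1+\tfrac12\E\omega(W_0),
\end{align*}
where we used $(1-2\sigma)^2+4\sigma(1-\sigma)=1$. On $\{W_0>L\}$ we have $\chi(W_1)=0$, so $\Pro(|W_0|>2)\le\E\omega(W_0)+1-\chi_1$. Hence
\begin{equation}\label{pen}
\Sigma(\kappa_0)\ge q/2,\qquad\text{where }q:=\Pro(|W_0|>2)+1-\chi_1 .
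\end{equation}

\medskip\noindent
\emph{Step 3: Proof of (a).} The steps of $W$ exceed $\ell$, so $\sum_j|\kappa_1(W_j)|\le C$ on every path. If $q>1/4$, then \eqref{pen} gives $\Sigma(\kappa)\ge1/8-\varepsilon_2C\ge0$ for small $\varepsilon_2$.

Let $q\le1/4$. By \eqref{sub1}, $\Pro(N\le4)\ge\Pro(|x+N|\le2)\ge1-q$. These two events must intersect, so $x\ge-6$. On $\{N>4\}$, the Markov property at the passage over $4$ bounds $N$ by $4+\ell$ plus an independent copy of $N$. Thus
\[
\E(N^2;N>4)\le2q\big((4+\ell)^2+\E N^2\big).
\]
Since $\E N^2<\infty$ and $2q\le1/2$, we conclude that
\begin{equation}\label{tail}
\E N^2\le C,\qquad \E(1+N^2;N>4)\le Cq .
\end{equation}

Say that a large jump has colour $i$ if it lies within distance $8$ of $L_i$. With probability at least $1-2q$ we have $|W_0|\le2$, $\chi(W_1)>0$ and $N_1\le4$, and then $\zeta_1$ has a colour. Put $w_i:=K\sigma\,\Pro(\zeta_1\text{ has colour }i)$. Let $Z_i$ have the law of $\zeta_1-L_i$ given this event, with $Z_i:=0$ if the event is null. Together with $x$ and $N$ this is a configuration, and we claim that
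\begin{equation}\label{loc}
|\Sigma(\kappa_1)-\Phi|\le Cq .
\end{equation}

If $\zeta_1,\dots,\zeta_{J+1}$ all have colours, then $W_{J+1}\ge R$. So the terms of $\Sigma(\kappa_1)$ with $j>J$ contribute at most $Cq$. In a term with $j\le J$, the event that one of $\zeta_1,\dots,\zeta_j$ has no colour also contributes at most $Cq$. What remains is
\[
\sum_{|\alpha|\le J}n_\alpha K^{-|\alpha|}w^\alpha\,\E\kappa_1\big(L_\alpha+x+N^{(|\alpha|+1)}+Z_\alpha\big).
\]
If all copies of $N$ in this expression are at most $4$, then $|x+N^{(|\alpha|+1)}+Z_\alpha|\le R_0$. In that range $\kappa_1(L_\alpha+\cdot)$ agrees with $K^{|\alpha|}\psi_\alpha/n_\alpha$. Both functions grow at most quadratically, so by \eqref{tail} replacing one with the other costs at most $Cq$. This proves \eqref{loc}.

For small $\varepsilon_2$, \eqref{pen} and \eqref{loc} give
\[
\Sigma(\kappa)\ge q/2-\varepsilon_2Cq+\varepsilon_2\Phi\ge\varepsilon_2\Phi .
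\]
If $\lambda$ is carried by at most $r$ points, one of the $r+4$ fixed colours has weight $0$. So under either hypothesis of (a), Lemma \ref{Phi}(a) yields $\Phi\ge0$.

\medskip\noindent
\emph{Step 4: Proof of (b).} Let $n$ be a zero of $P$. Take the ideal configuration with parameters $(p,n,1/n)$, and put $Z_{\mathsf o}:=0$ and $w_{\mathsf o}:=r-\sum_i1/n_i\ge0$. The weights then add up to $2r+4=K/2$. For small $p$ let
\[
\lambda_p:=2\delta_p+\frac2K\sum_{i=1}^{2r+5}w_i\,\delta_{L_i+Z_i} .
\]
In the notation of Steps 2 and 3 we have $\sigma=1/2$ and $N\sim\CG(\delta_p)$, and the colours have the weights $w_i$.

Write $D_p=L_\alpha+pZ$, where $\alpha$ is the product of the colours of the large jumps. The law of $(\alpha,Z)$ does not depend on $p$, and $\E Z^2<\infty$. This gives $\E\dist(D_p,\Z)^2=O(p^2)$ and
\[
\E\big(1+p^2Z^2;\,p|Z|>1\big)=O(p^2).
\]
On $\{p|Z|\le1\}$ we have
\[
\kappa(D_p)=1-4\cdot1_{\{|\alpha|=1\}}+\varepsilon_2\,1_{\{|\alpha|\le J\}}K^{|\alpha|}\psi_\alpha(pZ)/n_\alpha .
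\]
As $\Pro(|\alpha|=1)=1/4$, Lemma \ref{Phi}(b) gives
\[
\E\kappa(D_p)=\frac{\varepsilon_2}2\,\Phi+O(p^2)=\frac{\varepsilon_2}2\,\Psi(n,1/n)\,p+O(p^2).
\]
By Lemma \ref{arith} the coefficient of $p$ is negative. \qed

\end{document}
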